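# Escaping Saddle Points under Any Number of Linear Inequality Constraints at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a first-order method that finds an $\varepsilon$-second-order stationary point with respect to active constraints in $\tilde O(\varepsilon^{-7/4})$ gradient evaluations, for any number $k$ of linear inequalities. This improves the bound $\tilde O(\varepsilon^{-2}+k\varepsilon^{-1/2})$ of Avdiukhin, Jin and Yaroslavtsev. If the point must also satisfy the first-order KKT conditions to accuracy $\omega$, the method uses $\tilde O(\varepsilon^{-7/4}+\varepsilon^{-1/4}\omega^{-2})$ evaluations. The first term is known to be necessary without constraints. We prove that the second is necessary over general polyhedra, for all randomized algorithms.

## 1. Introduction

How much do inequality constraints add to the cost of escaping saddle points? The question goes back to Ge et al. [7]. Without constraints, $\tilde O(\varepsilon^{-7/4})$ gradient evaluations suffice [4, 9], and the exponent is optimal for deterministic [18] and randomized [17] methods. With constraints, testing curvature along all feasible directions is NP-hard [13], although logarithmically many constraints can be handled [2]. A standard alternative is to test curvature in the space defined by the active constraints.

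Avdiukhin, Jin and Yaroslavtsev [1] analyze Noisy Sticky Projected Gradient Descent, which never releases an active constraint. It reaches an $\varepsilon$-second-order stationary point with respect to active constraints ($\varepsilon$-SOSPAC) in $\tilde O(\varepsilon^{-2}+k\varepsilon^{-1/2})$ evaluations. This notion ignores the signs of the Lagrange multipliers.

Lu et al. [11] study a notion called SOSP1, which combines the same curvature test with a small gradient mapping. Their gradient-only method has rate $\tilde O(\varepsilon^{-5/2})$ for fixed problem size. Given Hessians and a solver for constrained cubic models, $O(\varepsilon^{-3/2})$ iterations suffice [10]. For bound constraints, Xie and Wright [16] obtain $\tilde O(\varepsilon^{-7/4})$ for a rescaled notion, with a coordinatewise tolerance $\varepsilon^{3/4}$ on the signs. The closest constrained lower bound is $\Omega(\varepsilon^{-2})$, for deterministic methods seeking a first-order point in a polytope [8].

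### 1.1. Our Contributions

Every vertex is an SOSPAC, so we impose two further conditions. The objective value of the output must be at most the initial value plus an arbitrarily small slack. Its gradient mapping must have norm at most $\omega$.

**Theorem 1 (Informal)** *Let $f$ have Lipschitz gradient and Hessian and be bounded below on a polyhedron. An $\varepsilon$-SOSPAC satisfying both conditions can be found w.h.p. with*
$$\tilde O\left(\frac1{\varepsilon^{7/4}}+\frac1{\varepsilon^{1/4}\omega^2}\right)$$
*evaluations, with no dependence on $k$. Conversely, on some polyhedra of polynomial dimension, every randomized algorithm needs $\Omega(\varepsilon^{-1/4}\omega^{-2})$ evaluations, even for quadratic objectives.*

There are three consequences.

- The problem of [1] is solved at the optimal unconstrained rate $\tilde O(\varepsilon^{-7/4})$.
- KKT accuracy $\omega=\varepsilon^{3/4}$ comes at no extra cost, and the exponent $3/4$ cannot be increased.
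- SOSP1 has complexity $\tilde\Theta(\varepsilon^{-9/4})$. It is therefore strictly harder than first-order stationarity, which projected gradient descent achieves in $O(\varepsilon^{-2})$ steps.

As in [1], we count evaluations of the objective. Our method uses polynomially many projections per evaluation, and we have not optimized the logarithms. The hard polyhedron uses exponentially many inequalities. Whether the second term is necessary for polynomial $k$ remains open.

We borrow sticking from [1], accelerated solution of convexified models from [4], and shift-and-invert filtering from eigenvector computation [6]. Meyer and Woodroofe [12] use Gaussian integration by parts to relate a projection to the face it lands on. Our lower bound has the staged chain structure of [5, 17, 18]. As in [17], all matrices can be queried from the start, while the relevant vectors are revealed in sequence. The truncated likelihood argument for a spiked matrix follows an idea of [15].

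## 2. Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ over a known polyhedron $\mathcal M=\{x\mid \mathbf Bx\ge \mathbf c\}$, where $\mathbf B\in\mathbb R^{k\times d}$. The gradient of $f$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz. We are given $x^{(0)}\in\mathcal M$ with $f(x^{(0)})-\inf_{\mathcal M}f\le\Delta$. An evaluation, or query, returns $f(x)$ and $\nabla f(x)$. Arithmetic is exact.

| Notation | Value | Explanation |
|---|---|---|
| $\mathcal A(x)$ | | Affine space where the constraints active at $x$ are tight |
| $\mathcal T(x)$ | $\mathcal A(x)-x$ | Free directions at $x$ |
| $\mathcal F(x)$ | $\mathcal M\cap\mathcal A(x)$ | Smallest face containing $x$ |
| $\mathcal P_{\mathcal S}$, $P_{\mathcal V}$ | | Projection onto a convex set, and onto a linear space |
| $A_{\mathcal V}$ | | The operator $P_{\mathcal V}A$ restricted to $\mathcal V$ |
| $\mathcal G(x)$ | $L(x-\mathcal P_{\mathcal M}(x-\nabla f(x)/L))$ | Gradient mapping |
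| $\gamma$ | $\sqrt{\rho\varepsilon}$ | Curvature tolerance, assumed at most $L$ |
| $E_0$ | $\min\{\varepsilon^{3/2}/\sqrt\rho,\ \omega^2/L\}$ | Scale of the decrease per phase |
| $\delta$, $\nu$ | | Error probability and objective slack, w.l.o.g. $0<\nu\le E_0$ |
| $\chi$ | $\lceil C\log\frac{2dL(\Delta+E_0)}{\delta\gamma\nu}\rceil$ | Logarithmic parameter |
| $\theta$, $E_{\max}$, $p$ | $\chi^{-3}$, $E_0\chi^{-11}$, $\lceil\log_2 (2d)\rceil$ | Algorithm parameters |

Table 1: Notation.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constant in $\chi$ is chosen last and is sufficiently large. The notation $\tilde O$ hides a fixed power of $\chi$.

**Definition 2** *A point $x\in\mathcal M$ is an $\varepsilon$-SOSPAC [1] if $\|P_{\mathcal T(x)}\nabla f(x)\|<\varepsilon$ and $\nabla^2f(x)_{\mathcal T(x)}\succ-\gamma I$. It is an $(\varepsilon,\omega)$-SOSP if, in addition, $\|\mathcal G(x)\|\le\omega$.*

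An $(\varepsilon,\gamma)$-SOSP1 of [11] is a feasible point with $\|\mathcal G(x)\|\le\varepsilon$ and $\nabla^2f(x)_{\mathcal T(x)}\succeq-\gamma I$. Every $(\varepsilon,\varepsilon)$-SOSP is such a point.

## 3. Algorithm

Algorithm 1 runs in *phases*. Each phase either returns a solution or decreases $f$ by about a target amount $E$. It fixes the Hessian $H$ at its starting point and accesses $H$ only through differences of gradients.

At the current point $x$, with shift $\lambda$, we write
$$\tau=\theta\lambda,\qquad s=\sqrt{8E/\lambda},\qquad \kappa=3L/\tau,\qquad \sigma=\frac{s}{\kappa\sqrt d},$$
$$\mathcal C=\mathcal F(x)-x,\qquad S=\tau^{-1}(H+\lambda I)_{\mathcal T(x)},\qquad K=S-I,\qquad b=-\tau^{-1}P_{\mathcal T(x)}\nabla f(x).$$
Since $\lambda\le2L$ throughout, $\|S\|\le\kappa$ and $\kappa\ge1/\theta$. The regularized model on $\mathcal T(x)$ is
$$Q(u)=\langle\nabla f(x),u\rangle+\tfrac12\langle u,(H+\lambda I)u\rangle=\tau\left(\tfrac12\langle u,Su\rangle-\langle b,u\rangle\right).$$
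Let $\Pi=\mathcal P_{\mathcal C}$ and $\Psi(z)=\mathbb E\,\Pi(z+\zeta)$, where $\zeta\sim N(0,\sigma^2I)$ in $\mathcal T(x)$. Let $\operatorname{clip}(u)=u\min\{1,s/\|u\|\}$.

**Algorithm 1: Sticky Proximal Descent**

Set $x\leftarrow x^{(0)}$ and $E\leftarrow\min\{\nu,E_{\max}\}$. Repeat the following phase.

1. Fix $H=\nabla^2f(x)$ and set $\lambda\leftarrow2L$.
2. While $\lambda>\gamma/2$, run a *level* of $\chi$ rounds and then set $\lambda\leftarrow(1-\theta)\lambda$. In each *round*:
   - Compute $u$ by Algorithm 2.
   - If $f(x+u)\le f(x)-E$, set $x\leftarrow x+u$ and go to Step 5.
   - Otherwise, if $f(x+u)\le f(x)+E/(4\chi^5)$, set $x\leftarrow x+u$.
3. Find $\hat u\in\mathcal C$ with $Q(\hat u)\le\min_{\mathcal C}Q+\eta_0$, where $\eta_0=\theta^2\lambda^2E/(8L^2)$. Put $\hat x=x+\operatorname{clip}(\hat u)$. If $f(\hat x)\le f(x)-E$, set $x\leftarrow\hat x$ and go to Step 5.
4. Put $y=\mathcal P_{\mathcal F(x)}(\hat x-\nabla f(\hat x)/L)$. If $\|\mathcal G(y)\|\le\omega$, **return** $y$. Otherwise set $x\leftarrow y-\mathcal G(y)/L$.
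5. Set $E\leftarrow\min\{2E,E_{\max}\}$.

**Algorithm 2: Noisy Proximal Step**

If $\mathcal T(x)=\{0\}$, return $0$. Otherwise:

1. Draw independent standard Gaussians $g_1,g_2$ in $\mathcal T(x)$. Put $w=300s\,S^{-p}g_1/\|S^{-p}g_2\|$.
2. Solve $z+K\Psi(z)=b+w$.
3. Draw a fresh $\zeta$ and **return** $\operatorname{clip}(\Pi(z+\zeta))$.

For $\sigma=0$, Algorithm 2 would minimize $Q(u)-\tau\langle w,u\rangle$ over $\mathcal C$ and clip the result. The noise $w$ is concentrated on the directions of lowest curvature. If the minimizer moves far, the objective decreases. If it does not, new active constraints must have removed a constant fraction of these directions, in a weighted sense. Thus we never pay for constraints one at a time. Smoothing $\Pi$ lets us solve the equation approximately, however small the faces are.

## 4. Main Results

All proofs appear in Appendices A and B.

### 4.1. Upper Bound

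The Hessian changes little within a phase.

**Lemma 3** *In Steps 2 and 3, $\|\nabla^2f-H\|\le\gamma/8\le\lambda/2$ on the ball of radius $2s$ around $x$. Hence $f(x+u)-f(x)\le Q(u)-\lambda\|u\|^2/4$ for all $u\in\mathcal C$ with $\|u\|\le s$.*

We will maintain the invariant $S\succeq2I$. For $x'\in\mathcal F(x)$ we have $\mathcal T(x')\subseteq\mathcal T(x)$. Let $R(x')$ be the inverse of $S_{\mathcal T(x')}$, extended by zero. Our potential within a level is
$$\Phi(x')=\operatorname{tr}R(x')^{2p+1}.$$
The next lemma relates the response to the noise to the face that the step reaches.

**Lemma 4** *If $S\succeq2I$, the equation in Algorithm 2 has a unique solution $z(w)$. The map $X(w)=\Psi(z(w))$ is smooth, with symmetric Jacobian, and*
$$\mathbb E_\zeta\, R\big(x+\Pi(z(w)+\zeta)\big)\preceq DX(w)\preceq I.$$

Call a round *good* if it ends the phase or moves to a point where $\Phi$ is at most half its previous value.

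**Lemma 5** *If $S\succeq2I$, a round never increases $\Phi$. If also $\lambda_{\min}(S)\le4$, the round is good with probability at least an absolute constant $c>0$.*

**Lemma 6** *Suppose $S\succeq2I$ and $f(x)\le f(x^{(0)})+\nu$. Step 3 can be performed with $\tilde O(\sqrt{L/\gamma})$ queries. So can an approximate version of Algorithm 2, for which Lemma 5 holds with a smaller constant. Both use at most $d\cdot\operatorname{poly}(L/\gamma,\chi)$ projections per query.*

**Lemma 7** *If Step 4 is reached with $S\succeq2I$, then $y$ is an $\varepsilon$-SOSPAC and $f(y)\le f(x)+E/(4\chi^5)$.*

**Theorem 8** *With probability at least $1-\delta$, Algorithm 1 returns an $(\varepsilon,\omega)$-SOSP $y$ with $f(y)\le f(x^{(0)})+\nu$, using*
$$\tilde O\left(\sqrt{\frac L\gamma}\left(1+\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}+\frac{L\Delta}{\omega^2}\right)\right)$$
*queries.*

### 4.2. Lower Bound

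The hard instance has $N$ stages, each of which takes $n$ queries to pass. Set
$$T=Nn,\qquad q=100T^2,\qquad \Gamma=C_0(N+n^2),\qquad \mu=\Gamma^{-4},$$
where $C_0$ is a large absolute integer. Let $m$ be the least power of two with $m\ge(q\Gamma)^{10}$. Fix the constants
$$\alpha=1/10,\qquad c_0=10^{-3},\qquad \beta=c_0/4,\qquad \Lambda=1+16/c_0,\qquad \omega_0=\beta/100.$$

**Code.** Let $\mathcal W\subset\mathbb R^m$ consist of the unit vectors $m^{-1/2}\big((-1)^{\operatorname{Tr}\pi(a)}\big)_{a\in\mathbb F_m}$, where $\pi$ ranges over polynomials of degree less than $2q$ over $\mathbb F_m$. Then $\mathcal W=-\mathcal W$ and $|\mathcal W|\le m^{2q}$. The signs of a uniform element are unbiased and $2q$-wise independent.

The Carlitz–Uchiyama bound [3] states that $|\sum_a(-1)^{\operatorname{Tr}\pi(a)}|\le(\deg\pi-1)\sqrt m$ unless $\operatorname{Tr}\pi$ is constant. Hence $|\langle w,w'\rangle|\le2q/\sqrt m\le\mu$ for codewords $w'\ne\pm w$.

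**Feasible set.** Stage $i\in\{1,\dots,N\}$ has variables $h_i\in\mathbb R$ and $a_i,z_{i0},\dots,z_{in},y_i\in\mathbb R^m$. The polyhedron $\mathcal M_0$ is defined by
$$(h_i,a_i,z_{i0})\in\operatorname{cone}\{(1,w,\pm\Gamma w):w\in\mathcal W\},\qquad h_i\le\Gamma,\qquad \langle w,y_i\rangle\le1\quad(w\in\mathcal W).$$

**Objective.** Independently draw uniform codewords $v_1,\dots,v_{N+1}$, Haar orthogonal matrices $U_{i\ell}$, and $m\times m$ matrices $G_i$ with i.i.d. $N(0,1/m)$ entries. Put
$$W_i=U_{in}\cdots U_{i1},\qquad A_i=G_i+\alpha\,v_{i+1}(W_iv_i)^\top.$$
With $y_0=v_1$ held constant, define
$$F=\sum_{i=1}^N\left[\beta\left(\frac{h_i}4+\frac{\|a_i\|^2}2-\langle a_i,y_{i-1}\rangle\right)+J_i\right],$$
$$J_i=\Lambda\sum_{\ell=1}^n\|z_{i\ell}-U_{i\ell}z_{i,\ell-1}\|^2+\frac{1+\alpha^2/2}{2n}\|z_{i0}\|^2-\frac{\langle y_i,A_iz_{in}\rangle}{\sqrt n}+\frac{\|y_i\|^2}2.$$

The two stationarity conditions act in turn. If the constraint $\pm v_i$ is active at $y_{i-1}$, the first-order condition frees the direction $v_i$ for $z_{i0}$. This exposes negative curvature, which can be removed only by activating $\pm v_{i+1}$ at $y_i$. Finding $v_{i+1}$ requires following $v_i$ through $n$ rotations.

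Call the instance *typical* if, for all $i$ and all $w,w'\in\mathcal W$,
$$\|G_i\|\le3,\qquad|\langle G_iW_iw,G_iW_iw'\rangle-\langle w,w'\rangle|\le\mu,\qquad|\langle w',G_iW_iw\rangle|\le\mu.\tag{1}$$

**Lemma 9** *The instance is typical with probability at least $0.99$. In that case $F(0)-\inf_{\mathcal M_0}F\le CN$, and $\|\nabla^2F\|\le L_0$ for an absolute constant $L_0\ge1$.*

**Lemma 10** *For a typical instance, suppose $x\in\mathcal M_0$ satisfies $\|\mathcal G(x)\|\le\omega_0$, with $L=L_0$, and $(\nabla^2F)_{\mathcal T(x)}\succeq-10^{-4}n^{-2}I$. Then $\|y_N\|\le\Gamma$ and $|\langle y_N,v_{N+1}\rangle|=1$.*

**Lemma 11** *An algorithm making fewer than $T$ queries to $F$ outputs a point with $\|y_N\|\le\Gamma$ and $|\langle y_N,v_{N+1}\rangle|=1$ with probability at most $0.01$.*

**Theorem 12** *Let $L/\gamma\ge C$ and $L\Delta/\omega^2\ge C$. There is a polyhedron $\mathcal M\ni0$ of dimension $\operatorname{poly}(L/\gamma,L\Delta/\omega^2)$ with the following property. Suppose that, for every quadratic $f$ with $\|\nabla^2f\|\le L$ and $f(0)-\inf_{\mathcal M}f\le\Delta$, a randomized algorithm finds, with probability at least $1/10$, a point $x\in\mathcal M$ such that*
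$$\|\mathcal G(x)\|\le\omega,\qquad(\nabla^2f)_{\mathcal T(x)}\succeq-\gamma I.$$
*Then it makes at least $c\sqrt{L/\gamma}\cdot L\Delta/\omega^2$ queries in the worst case. This holds even with infeasible queries and unlimited computation.*

Put $\omega_*=L^{1/2}\rho^{-1/4}\varepsilon^{3/4}$. For $\omega\le\omega_*$, Theorems 8 and 12 match up to logarithms. In particular, for small $\varepsilon$ the complexity of $(\varepsilon,\gamma)$-SOSP1 is $\tilde\Theta(\Delta L^{3/2}\rho^{-1/4}\varepsilon^{-9/4})$.

For $\omega\ge\omega_*$ and small $\varepsilon$, Theorem 8 gives $\tilde O(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$. By [17, Theorem 3.1], randomized algorithms need $\Omega(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ queries to find $\|\nabla f(x)\|\le\varepsilon$ without constraints. That result holds in sufficiently high dimension, for success probability $2/3$, when $\varepsilon\le cL^2/\rho$ and $\Delta\sqrt\rho\,\varepsilon^{-3/2}\ge C$. So this range is also tight up to logarithmic factors, which include $\log d$.

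## Appendix A. Proofs for Section 4.1

We use the following guarantee for accelerated gradient descent with errors.

**Lemma 13 ([14], Proposition 4, with exact projections)** *Let $\varphi$ be $1$-strongly convex with $\kappa$-Lipschitz gradient, and let $\varphi^*$ be its minimum on a closed convex set. Run accelerated projected gradient descent from a feasible $u_0$, with gradient errors of norm at most $\eta$. Then*
$$\varphi(u_t)-\varphi^*\le C\left[(1-\kappa^{-1/2})^t(\varphi(u_0)-\varphi^*)+\kappa\eta^2\right].$$

**Proof of Lemma 3.** A phase has at most $\theta^{-1}\ln(4L/\gamma)+1$ levels, and hence at most $\chi^5-2$ rounds. We always have $\lambda>\gamma/4$, so each round moves by at most $s\le\sqrt{32E/\gamma}$. The ball in the statement therefore lies within distance $\chi^5\sqrt{32E/\gamma}$ of the start of the phase.

Since $E\le\gamma^3/(\rho^2\chi^{11})$, the Hessian there differs from $H$ by at most $\gamma\sqrt{32/\chi}\le\gamma/8$. Taylor's theorem gives the second claim. ∎

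**Proof of Lemma 4.** The function $\psi(z)=\mathbb E\max_{u\in\mathcal C}\big(\langle z+\zeta,u\rangle-\|u\|^2/2\big)$ is smooth and convex, with $1$-Lipschitz gradient $\Psi$. Since $K\succeq I$, we may define
$$\varphi(v)=\tfrac12\|v-K^{-1/2}w\|^2+\psi(b+K^{1/2}v).$$
This function is $1$-strongly convex with $\kappa$-Lipschitz gradient. For $z=b+K^{1/2}v$,
$$K^{1/2}\nabla\varphi(v)=z+K\Psi(z)-b-w.\tag{2}$$
Thus $z(w)$ exists and is unique. For $P\succeq0$, the matrix $I+KP=K(K^{-1}+P)$ is invertible. The implicit function theorem gives
$$DX(w)=\mathcal R\big(D\Psi(z(w))\big),\qquad\text{where }\mathcal R(P)=P(I+KP)^{-1}=(I+PK)^{-1}P.$$
The matrix $\mathcal R(P)$ is symmetric, and
$$\langle h,\mathcal R(P)h\rangle=\min_e\left[\langle h-e,K^{-1}(h-e)\rangle+\langle e,Pe\rangle\right],$$
with the minimum attained at $e=(I+KP)^{-1}h$. Hence $\mathcal R$ is concave in the semidefinite order. Taking $e=h$ shows that $\mathcal R(P)\preceq P$, so $DX\preceq I$.

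Suppose now that $P=P_{\mathcal T(x')}$. Applying $P$ to $h=e+KPe$ gives $Ph=S_{\mathcal T(x')}Pe$. Therefore $\mathcal R(P)=R(x')$.

Partition $\mathcal T(x)$ according to the face of $\mathcal C$ whose relative interior contains $\Pi(z)$. There are finitely many parts. Each is convex, being the sum of that relative interior and its normal cone. On each part, $\Pi$ agrees with projection onto the affine hull of the face. So $D\Pi(z)=P_{\mathcal T(x+\Pi(z))}$ almost everywhere, and
$$D\Psi(z)=\mathbb E_\zeta\, P_{\mathcal T(x+\Pi(z+\zeta))}.$$
Jensen's inequality for $\mathcal R$ completes the proof. ∎

**Proof of Lemma 5.** *The potential.* Write $R=R(x)$ and $R'=R(x')$, where $x'\in\mathcal F(x)$. The identity
$$\langle h,R'h\rangle=\max_{u\in\mathcal T(x')}\big(2\langle h,u\rangle-\langle u,Su\rangle\big)$$
shows that $R'\preceq R$. If $e$ is a unit eigenvector of $R'$ with eigenvalue $r$, then $\langle e,R^{2p}e\rangle\ge\langle e,Re\rangle^{2p}\ge r^{2p}$. Multiplying by $r$ and summing over an eigenbasis, we obtain
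$$\Phi(x')\le\operatorname{tr}(R'R^{2p})\le\Phi(x).\tag{3}$$
This proves the first claim.

Assume next that $\|R\|\ge1/4$. The power mean inequality gives
$$\frac{\operatorname{tr}R^{2p+1}}{\operatorname{tr}R^{2p}}\ge\left(\frac{\operatorname{tr}R^{2p}}d\right)^{1/(2p)}\ge\frac{\|R\|}{2}\ge\frac18.\tag{4}$$

*The noise.* The variable $\|R^pg_2\|^2/\operatorname{tr}R^{2p}$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund and Markov inequalities, it lies in $[1/2,10]$ with probability at least $1/12-3/100>1/20$. Condition on such a $g_2$. Then $w\sim N(0,\Sigma)$, where $\Sigma$ is proportional to $R^{2p}$ and
$$9000s^2\le V:=\operatorname{tr}\Sigma\le180000s^2.$$

*A long step or a smaller face.* Let $u=\Pi(z(w)+\zeta)$ be the step before clipping, and put $M=\mathbb E\|X(w)\|^2$. By (3), (4), Lemma 4 and Gaussian integration by parts,
$$\mathbb E\frac{\Phi(x+u)}{\Phi(x)}\le\frac8V\,\mathbb E\operatorname{tr}\big(\Sigma R(x+u)\big)\le\frac8V\,\mathbb E\operatorname{tr}\big(\Sigma\,DX(w)\big)=\frac8V\,\mathbb E\langle w,X(w)\rangle\le8\sqrt{M/V}.$$
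If $M\le V/1024$, Markov's inequality gives $\Phi(x+u)\le\Phi(x)/2$ with probability at least $1/2$.

Suppose instead that $M>V/1024$. Since $X$ is $1$-Lipschitz, $\|X(0)\|\le\sqrt M+\sqrt V$. Hence
$$(\mathbb E\|X(w)\|^4)^{1/4}\le\sqrt M+(1+3^{1/4})\sqrt V\le76\sqrt M.$$
By Paley–Zygmund, $\|X(w)\|^2\ge M/2\ge4s^2$ with probability at least $1/(4\cdot76^4)$.

In both cases, with probability bounded below by an absolute constant,
$$\Phi(x+u)\le\Phi(x)/2\quad\text{or}\quad\|X(w)\|\ge2s.\tag{5}$$
For a large absolute constant $C_1$, Markov's inequality shows that at least half of this probability remains when we also require
$$\|w\|\le C_1s,\qquad\|\zeta\|\le C_1\sigma\sqrt d.\tag{6}$$

*The objective.* Assume (5) and (6). Nonexpansiveness of $\Pi$ gives
$$\|u-X(w)\|\le\|\zeta\|+\sigma\sqrt d\le2C_1s/\kappa\le s.$$
Since $0\in\mathcal C$, the projection satisfies $\|u\|^2\le\langle z+\zeta,u\rangle$. Substituting $z=b+w-KX(w)$ yields
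$$\langle u,Su\rangle-\langle b,u\rangle\le\langle w+\zeta+K(u-X(w)),u\rangle\le4C_1s\|u\|.$$
For $\bar u=\operatorname{clip}(u)$, this implies $Q(\bar u)\le4C_1\tau s\|\bar u\|$. By Lemma 3,
$$f(x+\bar u)-f(x)\le4C_1\theta\lambda s\|\bar u\|-\lambda\|\bar u\|^2/4.$$

If $\|u\|\ge s$, the right side is at most $-\lambda s^2/8=-E$, and the phase ends. Otherwise $\bar u=u$ and $\|X(w)\|<2s$, so (5) says that $\Phi$ is halved. In this case the right side is at most $128C_1^2\theta^2E\le E/(4\chi^5)$, so the move is accepted. ∎

**Proof of Lemma 6.** Let $x_0$ be the start of the phase. The quotient $(\nabla f(x_0+th)-\nabla f(x_0))/t$ differs from $Hh$ by at most $\rho t\|h\|^2/2$. Thus a product with $S$ or $K$, to any prescribed accuracy, costs one new query. Since $\kappa=\tilde O(L/\gamma)$, it suffices to bound the number of products by $\tilde O(\sqrt\kappa)$.

We first bound the initial errors. Let $g=\nabla f(x)$ and $\Delta'=\Delta+\nu$. If $u\in\mathcal C$ satisfies $\langle g,u\rangle\le-\tau\|u\|^2$, then $x+\tau u/L$ is feasible and
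$$f(x+\tau u/L)\le f(x)-\tau^2\|u\|^2/(2L).$$
Consequently,
$$\|u\|^2\le2L\Delta'/\tau^2.\tag{7}$$
By their optimality conditions, both $\Pi(b)$ and $u^*=\arg\min_{\mathcal C}Q$ satisfy the hypothesis of (7).

*Step 3.* Smoothness of $f$ gives $Q(0)-Q(u^*)\le-\langle g,u^*\rangle\le\Delta'+L\|u^*\|^2/2$. By (7), Lemma 13 applied to $Q/\tau$ finds $\hat u$ in $\tilde O(\sqrt\kappa)$ iterations.

*Computing $w$.* Lemma 13 computes $S^{-1}h$ to error $\eta\|h\|$ in $O(\sqrt\kappa\log(\kappa/\eta))$ iterations. For $\eta\le1/2$, applying this $p$ times gives $S^{-p}g_j$ to error $p\eta\|g_j\|$. Also $\|S^{-p}g_j\|\ge\kappa^{-p}\|g_j\|$. We therefore obtain $w$ to relative error $(d\kappa)^{-C}$, for any fixed $C$, with $\tilde O(\sqrt\kappa)$ queries.

*Computing $z$.* By (6), we need accuracy only when $\|w\|\le C_1s$. Apply Lemma 13 without constraints to the function $\varphi$ from the proof of Lemma 4, starting at $v=0$. We store only $z=b+K^{1/2}v$. By (2), each iteration then needs one value of $\Psi$ and one product with $K$. Since $K\succeq I$, an error in the right side of (2) causes no larger an error in $\nabla\varphi$.

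The initial gap is at most $\|\nabla\varphi(0)\|^2/2$, where
$$\|\nabla\varphi(0)\|\le\|w\|+\sqrt\kappa\,\big(\|\Pi(b)\|+\sigma\sqrt d\big).$$
Fix a small absolute constant $c'$. By (7), $\tilde O(\sqrt\kappa)$ iterations give $\|\hat z-z(w)\|\le c'\sigma$, provided that $w$ and the values of $\Psi$ have errors at most a sufficiently small multiple of $\sigma/\kappa^2$.

An average of $j$ independent samples of $\Pi(z+\zeta)$ estimates $\Psi(z)$ with mean squared error at most $\sigma^2d/j$. By Chebyshev's inequality and a union bound, $j=d\cdot\operatorname{poly}(\kappa,\chi)$ makes all estimates accurate with probability at least $1-c'$.

Finally, the total variation distance between $N(\hat z,\sigma^2I)$ and $N(z(w),\sigma^2I)$ is at most $c'$. The approximate round is therefore good with probability at least $c-2c'$. Its output always belongs to $\mathcal C$ and has norm at most $s$, so (3) and Lemma 3 remain valid. ∎

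**Proof of Lemma 7.** We have $Q(0)=0$ and $Q(\hat u)\le\eta_0$. Convexity and Lemma 3 give
$$f(\hat x)-f(x)\le\eta_0-\lambda\|\operatorname{clip}(\hat u)\|^2/4.$$
If $\|\hat u\|\ge s$, this is at most $\eta_0-2E\le-E$, and Step 4 is not reached. Hence $\|\hat u\|<s$ and $\hat x=x+\hat u$. A projected gradient step does not increase $f$, so
$$f(y)\le f(x)+\eta_0\le f(x)+E/(4\chi^5).$$

Let $u^*$ minimize $Q$ on $\mathcal C$. Strong convexity gives $\|\hat u-u^*\|\le\sqrt{\eta_0/\tau}\le\lambda s/(8L)$. Put $g^*=\nabla f(x)+(H+\lambda I)u^*$. Then $x+u^*=\mathcal P_{\mathcal F(x)}(x+u^*-g^*/L)$. By Lemma 3 and $\lambda\le L/2$,
$$\|\nabla f(\hat x)-g^*\|\le\tfrac32\lambda s+2L\|\hat u-u^*\|.$$
Nonexpansiveness of the projection now yields
$$L\|y-\hat x\|\le4L\|\hat u-u^*\|+\tfrac32\lambda s\le2\lambda s.$$

The vector $L(\hat x-y)-\nabla f(\hat x)$ is normal to $\mathcal F(x)$ at $y$, so it is orthogonal to $\mathcal T(y)$. Therefore
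$$\|P_{\mathcal T(y)}\nabla f(y)\|\le2L\|y-\hat x\|\le4\lambda s\le8\sqrt{E\gamma}<\varepsilon.$$
Moreover, $\|y-x\|\le2s$ and $\mathcal T(y)\subseteq\mathcal T(x)$. Lemma 3 and $S\succeq0$ give
$$\nabla^2f(y)_{\mathcal T(y)}\succeq-(\lambda+\gamma/8)I\succ-\gamma I.\qquad∎$$

**Proof of Theorem 8.** *The invariant.* At the start of a phase, $H+2LI\succeq LI$, so $S\succeq2I$. Passing to a smaller face preserves every lower bound on $S$.

Consider a level that starts with $S\succeq2I$. Initially $\Phi\le d\,2^{-2p-1}$. As long as $\lambda_{\min}(S)\le4$, we have $\Phi\ge4^{-2p-1}$, so at most $4p$ halvings can occur before this condition fails. Until then, each round is good with conditional probability at least $c$.

Since $\chi$ is at least a large multiple of $p$, a Chernoff bound applies. With probability at least $1-e^{-c\chi}$, either the phase ends during the level or the level ends with $S\succeq4I$. In the latter case,
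$$(H+(1-\theta)\lambda I)_{\mathcal T(x)}\succeq3\theta\lambda I,$$
so $S\succeq2I$ also holds for the next shift.

*Progress.* Suppose no level has failed. By the acceptance rule and Lemma 7, the increases of $f$ within a phase total at most $E/4$. A phase that does not return ends with a decrease of at least $E$. For Step 4, this follows from
$$f(y)-f(y-\mathcal G(y)/L)\ge\frac{\|\mathcal G(y)\|^2}{2L}>\frac{\omega^2}{2L}\ge E.$$
Each such phase therefore decreases $f$ by at least $3E/4$. Since $E$ starts at a value at most $\nu$ and at most doubles between phases, all iterates and the output have value at most $f(x^{(0)})+\nu$. In particular, Lemma 6 applies throughout.

*Cost.* The number of phases is at most
$$2+\log_2(E_0/\nu)+2\chi^{11}\Delta/E_0=\tilde O(1+\Delta/E_0).$$
These phases contain at most $\chi^{16}(\Delta+E_0)/\nu$ levels. By a union bound and the choice of $\chi$, none fails with probability at least $1-\delta$. Each phase costs $\tilde O(\sqrt{L/\gamma})$ queries by Lemma 6. The output is an $(\varepsilon,\omega)$-SOSP by Lemma 7 and the test in Step 4. ∎

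## Appendix B. Proofs for Section 4.2

**Proof of Lemma 9.** The matrix $G_iW_i$ has i.i.d. $N(0,1/m)$ entries. By Gaussian and chi-square concentration, each condition in (1) fails with probability at most $Ce^{-c\mu^2m}$. We have $\mu^2m\ge q^{10}\Gamma^2$, while $\log(N|\mathcal W|^2)=O(q\log(q\Gamma))$. A union bound proves the first claim.

For a typical instance, $\|A_i\|\le4$. Each block of variables occurs in a bounded number of terms of $F$, so $\|\nabla^2F\|\le L_0$.

Fix a feasible point and a stage, and drop the stage index. Put
$$\bar z=z_0/\sqrt n,\qquad D=\sum_\ell\|z_\ell-U_\ell z_{\ell-1}\|^2.$$
Telescoping and Cauchy–Schwarz give
$$\|z_n/\sqrt n-W\bar z\|\le\sqrt D,\qquad\sum_{\ell=0}^n\|z_\ell\|^2\le4n^2(\|\bar z\|^2+D).\tag{8}$$
By feasibility, $\bar z$ is a combination of codewords whose coefficients have $\ell_1$-norm at most $\Gamma^2$. Hence (1) implies $\|GW\bar z\|^2\le\|\bar z\|^2+\mu\Gamma^4=\|\bar z\|^2+1$. Also $|\langle y,v_{i+1}\rangle|\le1$. It follows that
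$$\langle y,Az_n\rangle/\sqrt n\le\|y\|(\|\bar z\|+1)+\alpha\|\bar z\|+4\|y\|\sqrt D.$$
Our constants satisfy $\frac12(1+\alpha^2/2)a^2-ab+\frac12b^2\ge c_0(a^2+b^2)$ for all real $a,b$. Using this and then Young's inequality,
$$\begin{aligned}J&\ge c_0(\|\bar z\|^2+\|y\|^2)+\Lambda D-\|y\|-\|\bar z\|-4\|y\|\sqrt D\\&\ge\tfrac{c_0}2(\|\bar z\|^2+\|y\|^2)+D-2/c_0.\end{aligned}$$
For $i\ge2$, the coupling between stages satisfies
$$\beta\big(\|a_i\|^2/2-\langle a_i,y_{i-1}\rangle\big)\ge\beta\|a_i\|^2/4-c_0\|y_{i-1}\|^2/4.$$

Write $F=F_1+F_2$, where $F_1=\beta(\sum_ih_i/4-\langle a_1,v_1\rangle)$ and $F_2$ is a homogeneous quadratic. Let $\bar x$ collect all variables except the $h_i$. Summing the preceding bounds and using (8), we get
$$F_2(x)\ge c\big(\|a_1\|^2+\|\bar x\|^2/n^2\big)-CN\qquad(x\in\mathcal M_0).\tag{9}$$
Since $h_i\ge0$, this gives $F\ge-CN$ on $\mathcal M_0$. Finally, $F(0)=0$. ∎

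**Proof of Lemma 10.** Let $x^+=x-\mathcal G(x)/L_0$, so that $\|x^+-x\|\le\omega_0$. Optimality of the projection and smoothness give
$$\langle\nabla F(x^+),x'-x^+\rangle\ge-2\omega_0\|x'-x^+\|\qquad(x'\in\mathcal M_0).\tag{10}$$

*The point is bounded.* Take $x'=0$ in (10). Since $\langle\nabla F(x^+),x^+\rangle=2F_2(x^+)+F_1(x^+)$, inequality (9) gives
$$c\frac{\|\bar x^+\|^2}{n^2}+\frac\beta4\sum_ih_i^+-CN\le2\omega_0\Big(\|\bar x^+\|+\sum_ih_i^+\Big).$$
As $2\omega_0\le\beta/8$, we obtain $\|x^+\|\le C(N+n^2)$, with $C$ independent of $C_0$. Choosing $C_0$ large ensures $\|x\|,\|x^+\|\le\Gamma/10$.

We now prove by induction that $|\langle y_i,v_{i+1}\rangle|=1$. This holds for $i=0$. Suppose that $\langle y_{i-1},v\rangle=1$ for some $v\in\{v_i,-v_i\}$.

*The first-order condition frees $v_i$.* Adding $(1,v,0)$ to $(h_i^+,a_i^+,z_{i0}^+)$ preserves feasibility. By (10),
$$\beta\big(1/4+\langle a_i^+,v\rangle-\langle y_{i-1}^+,v\rangle\big)\ge-3\omega_0.$$
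Hence $\langle a_i,v\rangle\ge3/4-3\omega_0/\beta-2\omega_0\ge1/2$.

Represent $(h_i,a_i,z_{i0})$ by weights $c_w^\pm\ge0$ on the generators $(1,w,\pm\Gamma w)$. The weights sum to $h_i\le\Gamma$. For each sign,
$$\frac15\le\frac12\Big\langle a_i\pm\frac{z_{i0}}\Gamma,v\Big\rangle=\sum_wc_w^\pm\langle w,v\rangle\le c_v^\pm+\mu\Gamma.$$
Thus $c_v^+$ and $c_v^-$ are both positive. Transferring weight between them moves $z_{i0}$ either way along $v_i$, while keeping $h_i$ and $a_i$ fixed. This direction therefore belongs to $\mathcal T(x)$.

*The second-order condition activates $v_{i+1}$.* Suppose that $|\langle y_i,v_{i+1}\rangle|<1$. Let $\mathcal S$ be the set of codewords active at $y_i$. By Gershgorin's theorem, any $j\le\Gamma^2$ elements of $\mathcal S$ have a Gram matrix with spectrum in $[1/2,2]$. Their inner products with $y_i$ all equal $1$, so $j\le2\|y_i\|^2\le\Gamma^2/50$. It follows that $|\mathcal S|<\Gamma^2$.

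Let $P$ project onto $\mathcal S^\perp$, and put $r=A_iW_iv_i=G_iW_iv_i+\alpha v_{i+1}$. By (1) and the bound on inner products of codewords,
$$\|r\|^2\ge1+\alpha^2-3\mu,\qquad|\langle w,r\rangle|\le2\mu\quad(w\in\mathcal S).$$
Hence $\|(I-P)r\|^2\le8\Gamma^2\mu^2\le\mu$, and $\|Pr\|^2\ge1+\alpha^2-4\mu$.

Define a direction $\xi$ with components
$$z_{i\ell}=\sqrt n\,U_{i\ell}\cdots U_{i1}v_i\quad(0\le\ell\le n),\qquad y_i=Pr,$$
and all other components zero. Then $\xi\in\mathcal T(x)$ and $\|\xi\|^2\le n(n+1)+16\le18n^2$. The chain terms of $J_i$ vanish on $\xi$, so
$$\langle\xi,\nabla^2F\,\xi\rangle=1+\frac{\alpha^2}2-\|Pr\|^2\le-\frac{\alpha^2}4<-\frac{10^{-4}}{n^2}\|\xi\|^2.$$
This contradicts the hypothesis and completes the induction. ∎

**Proof of Lemma 11.** Fix the algorithm's random seed and treat its output as query number $T$. Give it $v_1$, and answer each query with all the products
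$$U_{i\ell}z_{i,\ell-1},\qquad U_{i\ell}^\top z_{i\ell},\qquad A_iz_{in},\qquad A_i^\top y_i.$$
These determine $F$ and $\nabla F$ at the query.

Let $\mathcal V_j(t)$ be the span, over the first $t$ queries, of the vectors $y_{j-1}$ (if $j\ge2$) and $z_{j0}$, $U_{j1}^\top z_{j1}$, $W_j^\top z_{jn}$ (if $j\le N$). Its dimension is at most $4T$. Define
$$Z_j(t)=m\|P_{\mathcal V_j(t)}v_j\|^2,\qquad\mathcal E_i=\Big\{\sum_{j\ge i}Z_j\big((i-1)n\big)\le20q\Big\}.$$
The event $\mathcal E_1$ always holds. An output as in the lemma gives $Z_{N+1}(T)\ge m/\Gamma^2>20q$, so $\mathcal E_{N+1}$ fails. Since $2Ne^{-q/4}<0.01$, it suffices to prove
$$\mathbb P(\mathcal E_i\setminus\mathcal E_{i+1})\le2e^{-q/4}\qquad(1\le i\le N).\tag{11}$$

Fix $i$, and put $t_0=(i-1)n$ and $t_1=t_0+n$. Let $Y(t)$ be $m$ times the squared norm of the projection of $W_iv_i$ onto the span of the first $t$ values of $z_{in}$. Then $Y(t)\le Z_i(t)$, and all these quantities are nondecreasing in $t$.

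Let $t^*$ be the first time that $Y(t)>40q$ or $\sum_{j>i}Z_j(t)>20q$. The event in (11) is contained in
$$\mathcal B=\mathcal E_i\cap\{t^*\le t_1\}.$$
We first bound the probability of $\mathcal B$ under the law $\mathbb P_i$ obtained by replacing $A_j$ with $G_j$ for all $j\ge i$.

**Step 1: later codewords.** Under $\mathbb P_i$, the codewords $v_j$ with $j>i$ are independent of the queries and all the rotations. Condition on the queries and rotations. Then $\sum_{j>i}Z_j(T)=\|P\varsigma\|^2$, where $P$ is a fixed projector of rank at most $4NT\le q$, and $\varsigma$ is a vector of $2q$-wise independent signs.

The moment $\mathbb E\|P\varsigma\|^{2q}$ is the same as for fully independent signs. A standard Gaussian vector $g$ has independent signs and magnitudes, so Jensen's inequality gives
$$\mathbb E\|P\varsigma\|^{2q}\le(\pi/2)^q\,\mathbb E\|Pg\|^{2q}\le(3\pi q/2)^q\le(5q)^q.$$
By Markov's inequality, $\mathbb P_i\big(\sum_{j>i}Z_j(T)>20q\big)\le4^{-q}$.

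**Step 2: the current chain.** Under $\mathbb P_i$, condition on all the independent random ingredients except $U_{i1},\dots,U_{in}$, and drop the index $i$. Put $u_0=v_i$ and $u_\ell=U_\ell u_{\ell-1}$.

For $\ell\le n$, let $\mathcal D_\ell$ be the span of $z_{\ell-1}$ and $U_\ell^\top z_\ell$ over the first $t_0+\ell-1$ queries. Let $\mathcal D_{n+1}$ be the span of $z_n$ over the first $t_1$ queries. Each space has dimension at most $2T$. Define
$$e_\ell=m\|P_{\mathcal D_\ell}u_{\ell-1}\|^2.$$
Then $e_1\le Z_i(t_0)$ and $e_{n+1}=Y(t_1)$.

Let $\mathcal H_\ell$ be generated by the first $t_0+\ell-1$ answers and by $u_0,\dots,u_{\ell-1}$. It determines $e_1,\dots,e_\ell$ and query number $t_0+\ell$. This information comes from adaptively chosen products with individual matrices and their transposes. Given the past, each product restricts only the matrix involved. Thus, conditional on $\mathcal H_\ell$, the matrices remain independent, and $U_\ell$ is uniform among the orthogonal maps with its known restriction to $\mathcal D_\ell$.

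It follows that
$$u_\ell=U_\ell P_{\mathcal D_\ell}u_{\ell-1}+r,$$
where $r$ is conditionally uniform on a sphere of radius at most $1$ in $(U_\ell\mathcal D_\ell)^\perp$. This space has dimension $m'\ge m/2$. The space $\mathcal D_{\ell+1}$ is determined by $\mathcal H_\ell$ and, if $\ell<n$, by $U_{\ell+1}$. It is therefore conditionally independent of $r$.

Projecting $u_\ell$ onto $U_\ell\mathcal D_\ell+\mathcal D_{\ell+1}$ and using Pythagoras gives
$$e_{\ell+1}\le e_\ell+m\|P'r\|^2.$$
Here $P'$ projects onto the orthogonal complement of $U_\ell\mathcal D_\ell$ within that sum, and has rank at most $2T$.

A standard Gaussian $g$ in dimension $m'$ has independent length and direction. Jensen's inequality over its squared length gives
$$\mathbb E_i\big[e^{(e_{\ell+1}-e_\ell)/8}\mid\mathcal H_\ell\big]\le\mathbb E\,e^{\|P'g\|^2/4}\le2^T.$$
Iterating and applying Markov's inequality, we obtain
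$$\mathbb P_i\big(\mathcal E_i\cap\{Y(t_1)>40q\}\big)\le2^{nT}e^{-20q/8}\le4^{-q}.$$
Together with Step 1, this shows that $\mathbb P_i(\mathcal B)\le2\cdot4^{-q}$.

**Step 3: restoring the spikes.** Condition on all codewords, all rotations and the matrices $A_j$ with $j<i$. These have the same law under $\mathbb P$ and $\mathbb P_i$.

Stop the algorithm at query $\min\{t^*,t_1\}$, without answering that query. The stopped transcript and the conditioned data determine $\mathcal B$. Indeed, if $t^*\le t_0$ then $\mathcal E_i$ fails, and otherwise the first $t_0$ queries are available.

The array $\sqrt m\,(A_j)_{j\ge i}$ is a standard Gaussian vector under $\mathbb P_i$. Under $\mathbb P$ it has the same covariance and a known mean. By Gram–Schmidt, the answers amount to a sequence of adaptively chosen orthonormal linear measurements $X_r$ of this vector. Let $\lambda_r$ be the corresponding measurements of its mean under $\mathbb P$. Each $\lambda_r$ is determined before $X_r$ is observed. The likelihood ratio of the stopped transcript is
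$$\mathcal L=\exp\sum_r\big(\lambda_rX_r-\lambda_r^2/2\big).$$

For unit vectors $u,v$, consider the projection of $vu^\top$ onto the measurements given by right products with a space $\mathcal U$ and left products with a space $\mathcal V$. Its squared norm is at most $\|P_{\mathcal U}u\|^2+\|P_{\mathcal V}v\|^2$. Apply this to each spike at the last answered time $t<t^*$:
$$\sum_r\lambda_r^2\le\alpha^2\Big(Y(t)+2\sum_{j>i}Z_j(t)\Big)\le80\alpha^2q=0.8q.$$
The variable $\exp\sum_r(2\lambda_rX_r-2\lambda_r^2)$ has mean $1$ under $\mathbb P_i$. Hence $\mathbb E_i\mathcal L^2\le e^{0.8q}$. Removing the conditioning and applying Cauchy–Schwarz,
$$\mathbb P(\mathcal B)=\mathbb E_i[\mathcal L\mathbf 1_{\mathcal B}]\le\big(2\cdot4^{-q}e^{0.8q}\big)^{1/2}\le2e^{-q/4}.$$
This proves (11). ∎

**Proof of Theorem 12.** Put $r=\omega L_0/(L\omega_0)$ and define
$$\mathcal M=r\mathcal M_0,\qquad f(x)=\frac{Lr^2}{L_0}F(x/r).$$
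For a small absolute constant $c$, choose
$$N=\lfloor cL\Delta/\omega^2\rfloor,\qquad n=\lfloor c\sqrt{L/\gamma}\rfloor.$$
The assumptions ensure $N,n\ge1$. The dimension $N(1+(n+3)m)$ is polynomial in $N$ and $n$, and $\mathcal M$ does not depend on the random choices.

By Lemma 9, a typical $f$ has $\|\nabla^2f\|\le L$ and initial gap at most $CN\omega^2/L\le\Delta$. The gradient mapping of $f$ at $x$ is $\omega/\omega_0$ times that of $F$ at $x/r$. Also $\gamma L_0/L\le10^{-4}n^{-2}$. So if $x$ is a valid output for a typical $f$, then $x/r$ satisfies the hypotheses of Lemma 10.

An algorithm as in the theorem therefore yields the conclusion of Lemma 10 with probability at least $0.99/10>0.01$. By Lemma 11, its worst-case number of queries is at least
$$Nn=\Omega\left(\sqrt{\frac L\gamma}\cdot\frac{L\Delta}{\omega^2}\right).\qquad∎$$
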